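\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm,enumitem}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Ac}{\mathcal A}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Jc}{\mathcal J}
\newcommand{\Lc}{\mathcal L}
\newcommand{\Mc}{\mathcal M}
\newcommand{\Nc}{\mathcal N}
\newcommand{\Oc}{\mathcal O}
\newcommand{\Sc}{\mathcal S}
\newcommand{\ud}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\jx}{\langle x\rangle}

\title{\Large Impulse Control with Priority Fees and Stochastic Delays:\\
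A Short Proof of the Viscosity Characterization\\ under Corrected Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bergault, Hafsi and S\'anchez-Betancourt state that the value function of a mixed control problem with randomly delayed impulses obeys a dynamic programming principle and is the unique viscosity solution of a quasi-variational inequality. Counterexamples show that their hypotheses do not suffice. We give a short proof of a corrected statement, in which the data are continuous, the Hamiltonian is finite and continuous, and the running reward satisfies a quadratic coercivity condition. The control may be unbounded and the diffusion degenerate. We prove comparison among functions of quadratic growth. A solution exists in this class exactly when the value function belongs to it, and then the two coincide and the dynamic programming principle holds. The obstacle is removed by choosing a maximum point with as many pending orders as possible. Existence and dynamic programming both come from one backward induction over finitely many actions, without measurable selection.
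\end{abstract}

\noindent\textbf{Keywords:} delayed impulse control, priority fees, viscosity solutions, comparison principle, monotone schemes.

\section{Introduction}

An order sent to a decentralized exchange is executed after a random wait, which the trader can shorten by paying a higher fee. Bergault, Hafsi and S\'anchez-Betancourt \cite{BHS} model a trader who keeps up to $K$ such orders pending and also trades continuously on a centralized venue. Their main result characterizes the value function. It consists of a dynamic programming principle (their Theorem~3.1), the viscosity property with its terminal condition (Proposition~3.4), and a comparison principle that gives uniqueness and continuity (Theorem~3.5). This paper proves all three parts by a shorter route.

The statement has to be corrected first. Under the printed assumptions (A1)--(A6) of \cite{BHS}, comparison fails even for bounded smooth functions, and the value function can be infinite. The proofs in \cite{BHS} use further properties: continuity of the data and of the Hamiltonian, growth bounds on the functions compared, and a reduction of the trading rate to a compact set. We assume the continuity properties and work with functions of quadratic growth. In place of the reduction we assume a coercivity condition, which holds for a compact set of rates and also for unbounded rates with a quadratic trading cost. None of these additions can simply be deleted. Assumptions (A5) and (A6), the latter being uniform ellipticity, are not needed.

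Three points make the proof short.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item \emph{The obstacle.} Each submission raises the number of pending orders. At a maximum point where this number is largest, the obstacle cannot be active. This replaces the strict supersolutions of \cite{BHS}.
\item \emph{Existence and dynamic programming.} In \cite{BHS} the dynamic programming principle is obtained by measurable selection and conditioning, and two separate arguments then give the viscosity inequalities. We start from a backward induction over finitely many actions. One computation gives both inequalities for its limits, and the dynamic programming principle is the limit of discrete optional sampling.
\item \emph{Unbounded rates.} At a positive maximum, a quartic penalty is no larger than the functions being compared, so it is of quadratic size there. An explicit polynomial barrier is therefore enough.
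\end{enumerate}
Apart from basic stochastic calculus, the only external tool in the proof is the Crandall--Ishii lemma \cite{CIL}, which \cite{BHS} also uses.

Impulse control with a fixed delay is studied in \cite{BP,OS}, and with a random delay and one pending order in \cite{CS}. The closest general theorem is Seydel's \cite{Sey}, which assumes a compact control set, a growth bound on the value function and a strict supersolution. Most of our devices have precedents. The choice in (i) is in the spirit of the no-loop argument for switching systems \cite{IK}. The limit in (ii) follows Barles and Souganidis \cite{BS}, whose method is adapted to intervention operators in \cite{ABL}, and approximation by step controls is classical \cite{Kry}. Baradel, Bouchard and Dang \cite{BBD} already combine discrete-time problems with comparison to avoid a direct proof of the supersolution property. Bayraktar and S\^irbu \cite{BaS} obtain dynamic programming as a by-product of comparison by a different method. For (iii), comparing $w$ with $\mu v$, $\mu<1$, on short time intervals comes from Da Lio and Ley \cite{DL}, who follow Ishii. They build their barrier from an auxiliary parabolic equation, which the observation in (iii) makes unnecessary.

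Section~\ref{sec:problem} sets out the model and the assumptions. Section~\ref{sec:visc} states the results and gives the counterexamples. The results are proved in Appendix~\ref{app}, and no result of \cite{BHS} is used.

\paragraph*{Notation.} We write $|\cdot|$ for the Euclidean norm of vectors and matrices, and $\jx=(1+|x|^2)^{1/2}$. The derivatives $D$ and $D^2$ act on $x$. A function $u$ has quadratic growth if $|u|\le C\jx^2$. Its upper and lower semicontinuous envelopes are $u^*$ and $u_*$. The constant $C$ may change from line to line.

\section{Problem Formulation}\label{sec:problem}

Fix $T>0$. Let $W$ be a Brownian motion and $N^1,\dots,N^N$ Poisson processes with intensities $\ell_1,\dots,\ell_N$, all independent, with augmented filtration $(\mathcal G_t)$. An \emph{order} is a pair $o=(j,\xi)\in O:=\{1,\dots,N\}\times[-\hat V,\hat V]$, made of a priority level and a volume. The \emph{book} $p=(\mathfrak i,\mathfrak v)$ records the number and the total volume of pending orders at each level. It lies in the compact set
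\[
P=\Big\{(\mathfrak i,\mathfrak v)\in\mathbb N^N\times\R^N:\ m(p):=\textstyle\sum_j\mathfrak i_j\le K,\quad |\mathfrak v_j|\le \hat V\,\mathfrak i_j\ \text{for all } j\Big\}.
\]
Points of $\Dc=[0,T]\times\R^d\times P$ are written $y=(t,x,p)$. If $m(p)<K$, submitting $o=(j,\xi)$ leads to
\[
y\oplus o=(t,x,\mathfrak i+e_j,\mathfrak v+\xi e_j).
\]
A jump of $N^j$ executes level $j$. This costs $c_j(y)$ and leads to $G_jy=(t,\Gamma_j(y),p^j)$, where $p^j$ is $p$ with level $j$ emptied. If $\mathfrak i_j=0$, then $\Gamma_j(y)=x$ and $c_j(y)=0$.

A strategy $\alpha$ started at $y$ has two components. The first is a real c\`adl\`ag adapted rate $\nu$ with $\E\int_t^T\nu_s^2\,\ud s<\infty$. The second is a nondecreasing sequence of stopping times in $[t,T]\cup\{\infty\}$, each with an order that is known at that time. An order of level $j$ is executed at the first jump of $N^j$ strictly after its submission, or after $t$ if it belongs to the initial book. This defines a right-continuous book $(p_s)$. We write $\alpha\in\Ac(y)$ if $m(p_s)\le K$ for all $s$; almost surely, such a strategy submits finitely many orders. The state $Y_s=(s,X_s,p_s)$ satisfies $X_t=x$ and
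\begin{equation}\label{eq:sde}
\ud X_s=b(s,X_s,\nu_s)\,\ud s+\sigma(s,X_s,\nu_s)\,\ud W_s+\sum_j\big(\Gamma_j(Y_{s-})-X_{s-}\big)\,\ud N^j_s .
\end{equation}
The accumulated reward, the payoff and the value function are
\[
R_s=\int_t^s\Big(f(r,X_r,\nu_r)-\sum_j\ell_jc_j(Y_r)\Big)\ud r,\qquad
J(y,\alpha)=\E\big[R_T+g(X_T)\big],\qquad
V(y)=\sup_{\alpha\in\Ac(y)}J(y,\alpha).
\]
Here the execution costs $\sum_j\int c_j(Y_{r-})\,\ud N^j_r$ are replaced by their compensator, which has the same expectation at every stopping time. The Hamiltonian is
\[
H(t,x,q,Q)=\sup_{a\in\R}\Big\{b(t,x,a)\cdot q+\tfrac12\mathrm{Tr}\big(\sigma\sigma^\top(t,x,a)\,Q\big)+f(t,x,a)\Big\}.
\]

\begin{remark}
The quasi-variational inequality of \cite{BHS} executes a level as one block, so that $\Gamma_j(y)=\Gamma(t,x,\mathfrak v_j)$ when $\mathfrak i_j>0$. The state equation of \cite{BHS} instead adds up the jumps and costs of the individual orders. For that reading, let $p$ list the individual volumes and let $\Gamma_j-x$ and $c_j$ be the corresponding sums; the proofs below are unchanged. The volume cap $\bar V$ of \cite{BHS} constrains only the initial book and is ignored by the intervention operator, so we work on all of $P$.
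\end{remark}

\begin{assumption}\label{ass}
Let $L_f(t,a)$ denote the Lipschitz constant of $f(t,\cdot,a)$.
\begin{itemize}[itemsep=1pt]
\item[(B1)] The maps $b,\sigma,f,\Gamma_j,c_j$ are continuous. Uniformly in the other variables, $b$ and $\sigma$ are Lipschitz in $(x,a)$, and $\Gamma_j$ and $g$ are Lipschitz in $x$. Moreover $0\le c_j\le C\jx$ and $L_f(t,a)\le C(1+|a|)$.
\item[(B2)] $H$ is finite and continuous.
\item[(B3)] There are $\kappa,C_0>0$ such that $f(t,0,a)+\kappa\big(|b(t,0,a)|^2+L_f(t,a)^2\big)\le C_0$ for all $(t,a)$.
\end{itemize}
\end{assumption}

Condition (B1) follows from (A1)--(A4) of \cite{BHS} when the data are continuous. Given (B1), conditions (B2) and (B3) hold in the following two cases, in each of which the supremum in $H$ is locally taken over a compact set.
\begin{itemize}[itemsep=1pt]
\item \emph{Bounded rates:} $b,\sigma,f$ depend on $a$ only through its projection onto a compact interval.
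\item \emph{Quadratic trading cost:} $f(t,0,a)\le C-a^2/C$, and $\sigma(t,0,a)=o(|a|)$ as $|a|\to\infty$, uniformly in $t$.
\end{itemize}

Assumption~\ref{ass} is in force everywhere except in Section~\ref{sec:examples}. Define $\rho=\rho(t,a)\ge1$ by $f(t,0,a)=C_0+2-2\rho^2$. For every $\eta>0$,
\begin{equation}\label{eq:rho}
|b|\le C(\jx+\rho),\qquad L_f\le C\rho,\qquad f\le C_1\jx^2-\rho^2,\qquad |\sigma|^2\le\eta\rho^2+C_\eta\jx^2 .
\end{equation}
The first two bounds come from (B3), and the third from $f\le C_0+2-2\rho^2+C\rho|x|$. For the fourth, take $r$ large in $\frac r2|\sigma(t,0,a)|^2\le H(t,0,0,r\,\mathrm{Id})+2\rho^2$.

\begin{proposition}\label{prop:sde}
For $\alpha\in\Ac(y)$, equation \eqref{eq:sde} has a unique solution, and $\E\sup_s|X_s|^2<\infty$. For $0\le h\le T-t$ and $\alpha'\in\Ac(y)$,
\begin{align}
\E\sup_{s\le t+h}|X_s-x|^2&\le C\,\E\int_t^{t+h}\Big(\jx^2+h|b(s,x,\nu_s)|^2+|\sigma(s,x,\nu_s)|^2\Big)\ud s,\label{eq:move}\\
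\E\sup_{s\le T}|X'_s-X_s|^2&\le C\,\E\int_t^T\Big(|\nu'_s-\nu_s|^2+\sum_j|\Gamma_j(s,X_s,p'_s)-\Gamma_j(s,X_s,p_s)|^2\Big)\ud s.\label{eq:stab}
\end{align}
\end{proposition}
\begin{proof}
The book is determined by $\alpha$ and the Poisson processes. Hence \eqref{eq:sde} has adapted Lipschitz coefficients and is well posed \cite[Chapter~V]{Pro}. For \eqref{eq:move}, compare each coefficient with its value at $x$. For \eqref{eq:stab}, subtract the two equations. In both cases compensate the jumps, use Cauchy--Schwarz for the time integrals and Doob's inequality for the martingales, and apply Gronwall's lemma.
\end{proof}

In particular, $J(y,\alpha)$ is well defined in $[-\infty,\infty)$. Let $\alpha^0$ be the strategy with $\nu=0$ and no submissions.

\begin{lemma}[Growth]\label{lem:growth}
We have $V(y)\ge J(y,\alpha^0)\ge g(x)-C\sqrt{T-t}\,\jx$. If $b(t,0,a)$ is bounded, or if $L_f(t,a)$ is bounded, then $V$ has quadratic growth.
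\end{lemma}
\begin{proof}
The lower bound follows from \eqref{eq:move} and (B1). Given $\alpha$, put $h=T-t$, $\Delta=\E\sup_s|X_s-x|^2$ and $I=\E\int_t^T\rho(s,\nu_s)^2\,\ud s$. If $I=\infty$, then $J(y,\alpha)=-\infty$. Otherwise \eqref{eq:rho} and \eqref{eq:move} give
\begin{equation}\label{eq:payoff}
J(y,\alpha)-g(x)\le Ch\big(\jx^2+\Delta\big)+C\sqrt\Delta-I,\qquad
\Delta\le C(h+\eta)I+C_\eta h\jx^2 .
\end{equation}
If $b(t,0,a)$ is bounded, the term $hI$ is absent, and a small $\eta$ gives $J\le C\jx^2$. If $L_f$ is bounded, then $f\le C\jx-\rho^2$, so $J\le C\jx+C\sqrt\Delta-I\le C\jx+C\sqrt I-I\le C\jx$.
\end{proof}

\section{Viscosity Characterization of the Value Function}\label{sec:visc}

\subsection{Dynamic programming principle}

\begin{theorem}[Dynamic programming]\label{thm:dpp}
Let Assumption~\ref{ass} hold and let $V$ have quadratic growth. For every $y\in\Dc$, every $\alpha\in\Ac(y)$ and every stopping time $\tau$ with values in $[t,T]$,
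\[
V(y)\ \ge\ \E\big[R_\tau+V(Y_\tau)\big]\ \ge\ J(y,\alpha).
\]
Consequently $V(y)=\sup_\alpha\E[R_\tau+V(Y_\tau)]$.
\end{theorem}

The first inequality is (DPP1) of \cite{BHS}. The second, applied to an $\eps$-optimal strategy, is (DPP2). The proof is in Appendix~\ref{app:ident}.

\subsection{PDE Characterization and Comparison Principle}

Set $\Lc^au=b\cdot Du+\frac12\mathrm{Tr}(\sigma\sigma^\top D^2u)$ and
\[
\Jc_0u(y)=\sum_j\ell_j\big(u(G_jy)-u(y)\big),\qquad
\Jc u=\Jc_0u-\sum_j\ell_jc_j,\qquad
\Mc u(y)=\sup_{o\in O}u(y\oplus o).
\]
With the convention $\Mc u=-\infty$ when $m(p)=K$, the two equations of \cite{BHS} become
\begin{equation}\label{eq:qvi}
\min\big\{-\partial_tu-H(t,x,Du,D^2u)-\Jc u,\ \ u-\Mc u\big\}=0,\qquad t<T .
\end{equation}
A \emph{test function} is a function $\varphi$ on $\Dc$ such that $\varphi$, $\partial_t\varphi$, $D\varphi$ and $D^2\varphi$ are continuous.

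\begin{definition}[Viscosity solution]\label{def}
A locally bounded $u$ is a \emph{subsolution} if the left side of \eqref{eq:qvi}, computed on a test function $\varphi$, is $\le0$ at every point with $t<T$ where $u^*-\varphi$ attains its maximum over $\Dc$. A \emph{supersolution} is defined in the same way with $u_*$, minima and $\ge0$. A \emph{solution} is both. It has \emph{terminal value} $g$ if $u^*=u_*=g$ at $t=T$.
\end{definition}

We use global extrema because a local one gives no control of $\Jc\varphi$ or $\Mc\varphi$. The equivalent local form is in Lemma~\ref{lem:test}. Envelopes are taken in all variables, including $\mathfrak v$, as the maximization over $\mathfrak v$ in \cite{BHS} also requires.

\begin{theorem}[Comparison]\label{thm:comp}
Let Assumption~\ref{ass} hold. Let $w$ be a subsolution and $v$ a supersolution of \eqref{eq:qvi}, with $w\le M\jx^2$ and $v\ge-M\jx^2$ for some $M$. If $w^*\le v_*$ at $t=T$, then $w^*\le v_*$ on $\Dc$. In particular, there is at most one solution of quadratic growth with terminal value $g$, and it is continuous.
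\end{theorem}

\begin{theorem}[Characterization]\label{thm:char}
Let Assumption~\ref{ass} hold. Equation \eqref{eq:qvi} has a solution of quadratic growth with terminal value $g$ if and only if $V$ has quadratic growth. In that case the solution is $V$, and $V$ is continuous on $\Dc$.
\end{theorem}

These are proved in Appendices~\ref{app:comp} and~\ref{app:ident}. By Lemma~\ref{lem:growth}, the growth condition on $V$ is automatic for bounded rates.

\subsection{On the Added Hypotheses}\label{sec:examples}

Take $d=1$, $\Gamma_j(y)=x$, $c_j=0$ and $g=0$. A function $u$ independent of $p$ has $\Jc u=0$ and $\Mc u\le u$. So a sub- or supersolution of $-\partial_tu-H=0$ is also one of \eqref{eq:qvi}. All the data below satisfy (A1)--(A6) of \cite{BHS}. In Examples 1--4, $v=0$ is a supersolution, while $w$ is a continuous subsolution that vanishes at $T$ and is positive somewhere.

\begin{enumerate}[itemsep=2pt]
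\item \emph{The printed comparison theorem fails for bounded functions.} Let $b=a$, $\sigma=1$, $f=0$. Then $H=+\infty$ whenever $q\ne0$, so $w=(T-t)(2+\tanh x)$ is a subsolution.
\item \emph{A growth condition is needed.} Let $b=f=0$ and $\sigma=1$, so that Assumption~\ref{ass} holds. Take for $w$ Tychonoff's null solution of the heat equation \cite{Tyc}, with time reversed and a suitable sign.
\item \emph{(B2) cannot be deleted.} Let $b=f=0$ and $\sigma=\sqrt{1+a^2}$, so that (B1) and (B3) hold. Then $H=+\infty$ whenever $Q>0$, and we take $w=(T-t)x^2$.
\item \emph{(B3) cannot be deleted.} Let $b=a$, $\sigma=1$, $f=-\frac23|a|^{3/2}$. Then $H=\frac12Q+\frac13|q|^3$, so (B1) and (B2) hold. Take $w=\big(x^2-(T-t)^{-2}\big)^+$. Where $w>0$, we have $-\partial_tw=2(T-t)^{-3}<2|x|^3\le\frac13|Dw|^3$. Where $w=0$, a function touching $w$ from above also touches the solution $0$.
\item \emph{The value can be infinite.} Let $b=a$, $\sigma=1$, $f=ax-a^2$, so that Assumption~\ref{ass} holds. From $t=x=0$ the constant rate $a$ earns $a^2(T^2/2-T)$, which is unbounded if $T>2$.
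\item \emph{Measurability in time is not enough.} Let $b=0$, $\sigma=1$, $f=\mathbf 1_{\{t=T/2\}}$. Then $V=0$, which is not a supersolution at $t=T/2$.
\end{enumerate}

\section{Conclusions}

Under Assumption~\ref{ass} and in the class of quadratic growth, the characterization stated in \cite{BHS} reduces to one comparison argument and one finite backward induction. The printed hypotheses must be strengthened, although we do not claim that ours are the weakest possible. The trading model solved numerically in \cite[Section~4]{BHS} has non-Lipschitz data, and lies outside both their assumptions and ours.

\appendix
\section{Proofs of the Results in Section \ref{sec:visc}}\label{app}

\subsection{Viscosity Solution}\label{app:visc}

We begin with a standard reformulation of Definition~\ref{def}.

\begin{lemma}\label{lem:test}
Let $u\le M\jx^2$ be locally bounded and upper semicontinuous. The following are equivalent, where $y$ ranges over the points with $t<T$.
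\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $u$ is a subsolution.
\item The subsolution inequality holds at $y$ for every test function $\varphi$ such that $\varphi(y)=u(y)$, $\varphi>u$ elsewhere, and $\varphi=(M+1)\jx^2$ for large $|x|$.
\item If $u-\varphi$ has a local maximum at $y$, then $\min\{-\partial_t\varphi-H(t,x,D\varphi,D^2\varphi)-\Jc u,\ u-\Mc u\}(y)\le0$.
\end{enumerate}
The symmetric statement holds for supersolutions.
\end{lemma}
\begin{proof}
Monotonicity of $\Jc$ and $\Mc$ gives (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) is trivial. Assume (b), and let $\varphi$ be as in (c), with $\varphi(y)=u(y)$. Choose smooth $\chi_k>u$ that equal $(M+1)\jx^2$ for large $|x|$ and decrease to $u$ on the compact set of points $G_jy$ and $y\oplus o$. Let $\zeta$ be a smooth cutoff, equal to $1$ near $y$ and supported where $u\le\varphi$ and $m$ is constant. Then (b) applies to
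\[
\varphi_k=\zeta\,\big(\varphi+|\cdot-y|^4\big)+(1-\zeta)\chi_k .
\]
The points $y\oplus o$ and $G_jy\ne y$ have a different $m$ from $y$, so $\varphi_k=\chi_k$ there. Hence $\Jc\varphi_k(y)\to\Jc u(y)$ and, as $O$ is compact, $\Mc\varphi_k(y)\to\Mc u(y)$. This proves (c). For supersolutions, use $\chi_k$ increasing to $u$.
\end{proof}

\begin{remark}
In \cite{BHS} test functions need only touch at times $s\ge t$. A continuous solution passes these tests too, in the form (c). Indeed, add $\pm\big(|\cdot-y|^4+\eps/(s-t)\big)$ to $\varphi$ and let $\eps\to0$; the extra time derivative has the favourable sign.
\end{remark}

\paragraph*{The backward induction.} Let $h_n=2^{-n}$ and $A_n=h_n\mathbb Z\cap[-n,n]$, and let $O_n$ be the finite set of orders with volume in $h_n\mathbb Z$. Write $(Y^{y,a},R^{y,a})$ for the state and reward under the constant rate $a$ with no submissions. With $t^+=(t+h_n)\wedge T$, set
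\[
\Sc_nu(y)=\max_{a\in A_n}\E\big[R^{y,a}_{t^+}+u(Y^{y,a}_{t^+})\big],\qquad
\Mc_nu(y)=\max_{o\in O_n}u(y\oplus o),
\]
where again $\Mc_nu=-\infty$ if $m(p)=K$. Backward induction on time, and at each time on $m(p)$, defines $V_n$ by
\begin{equation}\label{eq:scheme}
V_n=g\quad\text{at }t=T,\qquad V_n=\max\{\Sc_nV_n,\ \Mc_nV_n\}\quad\text{for }t<T .
\end{equation}
By the same induction, each $V_n(t,\cdot)$ is Borel and has linear growth.

Call $\alpha\in\Ac(y)$ an \emph{$n$-strategy} if, at each grid time $s_k=(t+kh_n)\wedge T$, it submits orders from $O_n$ (possibly none) and then holds a rate in $A_n$, doing nothing else until $s_{k+1}$. Submissions do not increase $V_n$, and $\Sc_nV_n\le V_n$. By the Markov property at a constant rate, $R_{s_k}+V_n(Y_{s_k})$ is therefore a supermartingale. So for every grid-valued stopping time $\tau$,
\begin{equation}\label{eq:discrete}
V_n(y)\ \ge\ \E\big[R_\tau+V_n(Y_\tau)\big]\ \ge\ J(y,\alpha).
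\end{equation}
Equality holds for the strategy that always takes the first maximizing action in \eqref{eq:scheme}, in a fixed enumeration of the finite set $A_n\cup O_n$. Hence
\begin{equation}\label{eq:sandwich}
J(\cdot,\alpha^0)\le V_n\le V .
\end{equation}
Define
\[
\overline u(y)=\limsup_{n\to\infty,\ y'\to y}V_n(y'),\qquad \underline u(y)=\liminf_{n\to\infty,\ y'\to y}V_n(y').
\]

\begin{proposition}\label{prop:limits}
If $V$ has quadratic growth, then $\overline u$ is a subsolution and $\underline u$ is a supersolution, and both have quadratic growth.
\end{proposition}
\begin{proof}
By \eqref{eq:sandwich} and Lemma~\ref{lem:growth}, $|V_n|\le M\jx^2$ with $M$ independent of $n$.

\emph{Consistency.} Let $\varphi$ be a test function equal to $\pm(M+1)\jx^2$ for large $|x|$. Put
\[
F^a=\partial_t\varphi+\Lc^a\varphi+f(\cdot,a)+\Jc\varphi,\qquad F=\sup_{a\in\R}F^a .
\]
These functions are continuous by (B1) and (B2). Each $F^a$ has quadratic growth. So does $F$, because \eqref{eq:rho} gives $F^0\le F\le C\jx^2$. We claim that if $y_n\to y$ and $t<T$, then
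\begin{equation}\label{eq:cons}
h_n^{-1}(\Sc_n\varphi-\varphi)(y_n)\to F(y),\qquad \Mc_n\varphi(y_n)\to\Mc\varphi(y).
\end{equation}
The second limit holds by continuity. For the first, It\^o's formula gives, for large $n$,
\[
h_n^{-1}(\Sc_n\varphi-\varphi)(y_n)=\max_{a\in A_n}\frac1{h_n}\int_{t_n}^{t_n+h_n}\E\,F^a(Y^{y_n,a}_s)\,\ud s .
\]
The book changes on this interval with probability at most $Ch_n$. With \eqref{eq:move}, this yields $\E|Y_s^{y_n,a}-y_n|^2\le Cn^2h_n\to0$, uniformly in $s$ and $a\in A_n$. Hence $\E\,\Theta(Y_s^{y_n,a})\to\Theta(y)$ uniformly, for every continuous $\Theta$ of quadratic growth. Taking $\Theta=F$ bounds the upper limit by $F(y)$. Taking $\Theta=F^a$, for a fixed dyadic $a$, bounds the lower limit from below by $F^a(y)$. As $F^a(y)$ is continuous in $a$, \eqref{eq:cons} follows.

\emph{Passage to the limit.} Let $\varphi$ touch $\overline u$ at $y$ as in Lemma~\ref{lem:test}(b). Put $\gamma_n=\sup_\Dc(V_n-\varphi)$ and pick $y_n$ with $(V_n-\varphi)(y_n)\ge\gamma_n-h_n^2$. Since $\overline u(y)=\varphi(y)$, we have $\liminf\gamma_n\ge0$ along a subsequence. Along it $(y_n)$ is bounded, because $V_n-\varphi\le-1$ outside a compact set. Every limit point satisfies $\overline u\ge\varphi$, so $y_n\to y$. Inserting $V_n\le\varphi+\gamma_n$ in \eqref{eq:scheme} gives
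\[
\varphi(y_n)-h_n^2\le\max\{\Sc_n\varphi,\ \Mc_n\varphi\}(y_n).
\]
By \eqref{eq:cons}, $F(y)\ge0$ or $\Mc\varphi(y)\ge\varphi(y)$. This is the subsolution inequality. For $\underline u$, the same argument with infima gives $\varphi(y_n)+h_n^2\ge\max\{\Sc_n\varphi,\Mc_n\varphi\}(y_n)$. Hence $F(y)\le0$ and $\Mc\varphi(y)\le\varphi(y)$.
\end{proof}

\subsection{Terminal Condition}

\begin{proposition}\label{prop:terminal}
At $t=T$ we have $\overline u=\underline u=g$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:growth} and \eqref{eq:sandwich} give $\underline u\ge g$ at $t=T$. Fix $\delta>0$. The first bound in \eqref{eq:payoff} implies $J-g(x)\le\delta+Ch\jx^2+C_\delta\Delta-I$. Insert the second bound, with $\eta$ and $h$ so small that $C_\delta C(h+\eta)\le1$. This gives $V(y)\le g(x)+\delta+C'_\delta(T-t)\jx^2$ for $t$ near $T$. Since $V_n\le V$, we get $\overline u\le g+\delta$ at $t=T$.
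\end{proof}

\subsection{Uniqueness and Continuity}\label{app:comp}

We use the Crandall--Ishii lemma \cite[Theorem~3.2]{CIL}. The form below follows from the case $B=\mathrm{Id}$ by the change of variables $y\mapsto B^{1/2}y$. The closed superjet $\overline J^{2,+}_\Oc u(y)$ consists of the limits of pairs (gradient, Hessian) of $C^2$ functions that touch $u$ locally from above on $\Oc$, at points $y_i\to y$ with $u(y_i)\to u(y)$. The closed subjet is defined symmetrically.

\begin{lemma}[Crandall--Ishii]\label{lem:ishii}
Let $\Oc$ be a locally compact subset of a Euclidean space, let $u_1$ and $-u_2$ be upper semicontinuous on $\Oc$, and let $B$ be a positive definite diagonal matrix. Suppose that $u_1(y)-u_2(y')-\frac12B(y-y')\cdot(y-y')$ has a local maximum at $(\hat y,\hat y')$. Then there are symmetric matrices $-3B\le Z\le Z'\le3B$ such that
\[
\big(B(\hat y-\hat y'),Z\big)\in\overline J^{2,+}_\Oc u_1(\hat y),\qquad
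\big(B(\hat y-\hat y'),Z'\big)\in\overline J^{2,-}_\Oc u_2(\hat y'),
\]
and $Zz\cdot z-Z'z'\cdot z'\le3B(z-z')\cdot(z-z')$ for all vectors $z,z'$.
\end{lemma}

The inequality of Lemma~\ref{lem:test}(c) extends to closed superjets, because $H$ is continuous and $\Mc u$ and $u\circ G_j$ are upper semicontinuous. The symmetric statement holds for supersolutions.

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Write $w,v$ for $w^*,v_*$, and take $M\ge C_1$, with $C_1>0$ as in \eqref{eq:rho}.

\emph{Step 1: the barrier.} For $r\in\{2,4\}$, the left side of \eqref{eq:lyap} below is at most $C\jx^{r-2}(\jx^2+\rho\jx+|\sigma|^2)$. By \eqref{eq:rho}, for each $\eta>0$ there is thus $\Lambda(\eta)>0$ with
\begin{equation}\label{eq:lyap}
(\Lc^a+\Jc_0)\jx^r\le\big(\Lambda(\eta)+\eta\rho^2\jx^{-2}\big)\jx^r\qquad\text{on }\Dc,\text{ for all }a .
\end{equation}
Fix $\theta,\eps\in(0,1)$. Put $\mu=1-\theta$, $\lambda_1=1+\Lambda(\frac1{9M})$, $\lambda_2=1+\Lambda(\frac\theta{9M})$ and $t_0=T-1/\lambda_1$. On $\Dc\cap\{t>t_0\}$ define
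\[
\psi_1=\theta Me^{\lambda_1(T-t)}\jx^2,\qquad
\psi_2=\eps e^{\lambda_2(T-t)}\jx^4,\qquad
\Psi=\psi_1+\psi_2+\frac\eps{t-t_0}.
\]
Note that $\psi_1\le3\theta M\jx^2$. At points where $\psi_2\le3M\jx^2$, \eqref{eq:lyap} therefore gives $(\partial_t+\Lc^a+\Jc_0)\psi_i\le-\psi_i+\frac\theta3\rho^2$ for $i=1,2$. Also $\theta f\le\psi_1-\theta\rho^2$ and $\psi_2\ge\eps$. Adding these inequalities,
\begin{equation}\label{eq:barrier}
(\partial_t+\Lc^a+\Jc_0)\Psi+\theta f+\tfrac\theta3\rho^2\le-\eps\qquad\text{for all $a$, wherever }\psi_2\le3M\jx^2 .
\end{equation}

It suffices to prove that $\Phi:=w-\mu v-\Psi\le0$. Indeed, letting $\eps\to0$ and then $\theta\to0$ gives $w\le v$ for $t>t_0$. Since $\lambda_1$ depends only on $M$ and the data, we can repeat the argument with horizon $T-1/(2\lambda_1)$, and finitely many steps cover $[0,T]$.

\emph{Step 2: the maximum point.} Suppose that $S=\sup\Phi>0$. The function $\Phi$ is upper semicontinuous and $\Phi\le2M\jx^2-\Psi$. So its maximum points form a nonempty compact set, on which $\psi_2<2M\jx^2$. None of them has $t=T$, since there $w-\mu v\le\theta w\le\psi_1$. Let $\Sigma$ be the set of maximum points \emph{with the largest number $\bar m$ of pending orders}. Let $\Nc\subset\{t_0<t<T,\ m=\bar m\}$ be a compact neighbourhood of $\Sigma$ in $\Dc$.

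For $k\ge1$ and $l_k\ge k$, let $(y_k,y'_k)$ maximize over $\Nc^2$ the function
\[
(w-\Psi)(y)-\mu v(y')-\frac k2|x-x'|^2-\frac{l_k}2\big(|t-t'|^2+|p-p'|^2\big).
\]
The maximum is at least $S$, so the penalty terms are bounded independently of $k$ and $l_k$. As $H$ is uniformly continuous on compact sets, we may take $l_k$ so large that
\begin{equation}\label{eq:time}
\big|H(t_k,x'_k,q/\mu,Q/\mu)-H(t'_k,x'_k,q/\mu,Q/\mu)\big|\le1/k
\end{equation}
whenever $|q|\le k\operatorname{diam}\Nc$ and $-3k\,\mathrm{Id}\le Q\le3k\,\mathrm{Id}$. Along a subsequence, $y_k$ and $y'_k$ converge to a common point $\bar y$. By semicontinuity, the upper limit of $(w-\Psi)(y_k)-\mu v(y'_k)$ is at most $\Phi(\bar y)\le S$. This forces
\[
\bar y\in\Sigma,\qquad k|x_k-x'_k|^2\to0,\qquad w(y_k)\to w(\bar y),\qquad v(y'_k)\to v(\bar y).
\]
For large $k$, apply Lemma~\ref{lem:ishii} to $w-\Psi$ and $\mu v$ on the interior of $\Nc$ relative to $\Dc$. Let $Q,Q'$ be the $x$-blocks of $Z,Z'$, and put $q=k(x_k-x'_k)$ and $\beta=l_k(t_k-t'_k)$. With the derivatives of $\Psi$ taken at $y_k$,
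\begin{align}
\min\big\{-\beta-\partial_t\Psi-H(t_k,x_k,q+D\Psi,Q+D^2\Psi)-\Jc w(y_k),\ (w-\Mc w)(y_k)\big\}&\le0,\label{eq:sub}\\
\min\big\{-\beta-\mu H(t'_k,x'_k,q/\mu,Q'/\mu)-\mu\Jc v(y'_k),\ (v-\Mc v)(y'_k)\big\}&\ge0.\label{eq:super}
\end{align}

\emph{Step 3: the obstacle is inactive.} Suppose that $w(y_k)\le\Mc w(y_k)$ for infinitely many $k$. Then $\bar m<K$, and compactness of $O$ gives an order $o$ with $w(\bar y)\le w(\bar y\oplus o)$. By \eqref{eq:super} and lower semicontinuity, $v(\bar y)\ge v(\bar y\oplus o)$. Since $\Psi$ does not depend on $p$, the point $\bar y\oplus o$ maximizes $\Phi$. It has $\bar m+1$ pending orders, which is impossible. So for large $k$ the first entry in \eqref{eq:sub} is $\le0$.

\emph{Step 4: the contradiction.} Subtract this entry from the first entry in \eqref{eq:super}. Replace $t'_k$ by $t_k$ using \eqref{eq:time}, and bound the difference of the suprema by the supremum of the differences. Write $b,\sigma,f$ for the values at $(t_k,x_k,a)$ and $b',\sigma',f'$ for those at $(t_k,x'_k,a)$. Applying the last inequality of Lemma~\ref{lem:ishii} to the columns of $\sigma$ and $\sigma'$ gives, uniformly in $a$,
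\[
(b-b')\cdot q+\tfrac12\mathrm{Tr}\big(\sigma\sigma^\top Q-\sigma'\sigma'^\top Q'\big)\le Ck|x_k-x'_k|^2\to0 .
\]
Also $f-\mu f'\le\theta f+C\rho|x_k-x'_k|\le\theta f+\frac\theta3\rho^2$ for large $k$, because $\rho\ge1$. Finally, \eqref{eq:barrier} holds at $y_k$ for large $k$, because $\psi_2<2M\jx^2$ at $\bar y$. Therefore
\begin{align*}
0&\le\sup_a\big\{\partial_t\Psi+\Lc^a\Psi+\theta f+\tfrac\theta3\rho^2\big\}(y_k)+\Jc w(y_k)-\mu\Jc v(y'_k)+o(1)\\
&\le-\eps-\Jc_0\Psi(y_k)+\Jc w(y_k)-\mu\Jc v(y'_k)+o(1).
\end{align*}
Let $k\to\infty$. Semicontinuity and the convergence of $w(y_k)$ and $v(y'_k)$ give
\[
0\le-\eps+\Jc_0\Phi(\bar y)-\theta\sum_j\ell_jc_j(\bar y)\le-\eps,
\]
since $\bar y$ is a global maximum of $\Phi$ and $c_j\ge0$. This contradiction proves $w\le v$.

If $u$ and $\tilde u$ are solutions of quadratic growth with terminal value $g$, then $u^*\le\tilde u_*\le\tilde u^*\le u_*$. So they coincide and are continuous.
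\end{proof}

\subsection{Identification of the Value Function}\label{app:ident}

\begin{proof}[Proof of Theorems~\ref{thm:dpp} and~\ref{thm:char}]
Suppose that $V$ has quadratic growth. Propositions~\ref{prop:limits} and~\ref{prop:terminal} and Theorem~\ref{thm:comp} give $\overline u=\underline u=:u$. Thus $V_n\to u$ locally uniformly, and $u$ is a continuous solution of quadratic growth with terminal value $g$. By \eqref{eq:sandwich}, $u\le V$. We show that, for every $\alpha\in\Ac(y)$ and every stopping time $\tau$ in $[t,T]$,
\begin{equation}\label{eq:final}
u(y)\ \ge\ \E\big[R_\tau+u(Y_\tau)\big]\ \ge\ J(y,\alpha).
\end{equation}
Taking the supremum over $\alpha$ then gives $u=V$, and \eqref{eq:final} becomes Theorem~\ref{thm:dpp}.

\emph{Step 1: bounded rates.} Let $|\nu|\le r$ and $n\ge r$. Define an $n$-strategy $\alpha^n$ by copying $\alpha$ on the grid, with all rates and volumes rounded towards zero in $h_n\mathbb Z$. At time $s_k$ it adopts the rate $\nu_{s_k}$. It also submits the orders that $\alpha$ submitted in $(s_{k-1},s_k]$ (at time $t$, if $k=0$) and that are still pending at $s_k$.

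Each copy is submitted no earlier than its original and is executed at the same time, so $\alpha^n$ is admissible. At grid times the two books differ by at most $Kh_n$. Outside the finitely many submission times, $p^n_s\to p_s$. Moreover $\nu^n_s\to\nu_s$ for almost every $s$. By \eqref{eq:stab} and dominated convergence, $\E\sup_s|X^n_s-X_s|^2\to0$. For bounded rates, $f$ and $c_j$ are continuous with linear growth, so $\E\sup_s|R^n_s-R_s|\to0$. In particular $J(y,\alpha^n)\to J(y,\alpha)$.

Let $\tau_n$ be the first grid time $\ge\tau$. By right-continuity, $Y^n_{\tau_n}\to Y_\tau$ in $L^2$. Local uniform convergence and the bound $|V_n|\le M\jx^2$ then give $V_n(Y^n_{\tau_n})\to u(Y_\tau)$ in $L^1$. So \eqref{eq:final} is the limit of \eqref{eq:discrete} applied to $(\alpha^n,\tau_n)$.

\emph{Step 2: general rates.} Let $\alpha^{(r)}$ have the same orders as $\alpha$, with the rate set to $0$ from the time $\inf\{s:|\nu_s|>r\}$ onwards. As $r\to\infty$, $\nu^{(r)}\to\nu$ in $L^2(\ud s\otimes\ud\mathbb P)$, so $\E\sup_s|X^{(r)}_s-X_s|^2\to0$ by \eqref{eq:stab}. The continuous function $f(s,x,a)-f(s,0,a)$ is bounded by $C(1+|a|)|x|$, so its contribution to the reward converges in $L^1$. The same is true of the terms in $c_j$, $g$ and $u$. The remaining term $f(s,0,a)$ is bounded above, and c\`adl\`ag paths are bounded, so the expectation of its integral converges in $[-\infty,\infty)$ by monotone convergence. Hence $J(y,\alpha^{(r)})\to J(y,\alpha)$, and \eqref{eq:final} passes from $\alpha^{(r)}$ to $\alpha$.

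\emph{Step 3: the converse.} Now assume only that \eqref{eq:qvi} has a solution $v$ of quadratic growth with terminal value $g$. Let $V^{(r)}$ be the value function when $a$ is projected onto $[-r,r]$ in $b,\sigma,f$. These data satisfy Assumption~\ref{ass}, and $V^{(r)}$ has quadratic growth by Lemma~\ref{lem:growth}. By the above, $V^{(r)}$ solves the corresponding equation. Its Hamiltonian is at most $H$, so $v$ is a supersolution of that equation, and Theorem~\ref{thm:comp} gives $V^{(r)}\le v$. The convergence of payoffs in Step~2 did not use the growth of $V$. Hence
\[
J(y,\alpha)=\lim_{r\to\infty}J(y,\alpha^{(r)})\le\sup_rV^{(r)}(y)\le v(y).
\]
Thus $V\le v$, and with the lower bound of Lemma~\ref{lem:growth}, $V$ has quadratic growth.
\end{proof}

\end{document}
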